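# A SUCCESSIVE APPROXIMATION METHOD FOR CONTINUOUS EQUATIONS OF NONZERO DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract** The global convergence theorem of Xu and Sun for successive approximation requires the smooth approximations to have nonsingular Jacobians. We give a randomized method, with one linear system per step, that needs no such assumption. Its residuals tend to zero with probability one for every continuous $F:R^n\to R^n$ of nonzero degree on some open subset of the search region. Neither this subset nor any constant of $F$ has to be known. If $F$ also lies in the Sobolev space $W^{1,p}$, $1\le p\le n$, and is Hölder continuous with exponent $s$, the method with a small random shift reaches $\|F(x)\|\le\varepsilon$ after an expected $O(\varepsilon^{-p-(n-p)/s})$ evaluations of $F$ for fixed $n$, with an extra logarithm when $p=n$. For $n\ge2$ and $p(1-s)\ge n-1$, this is worst-case optimal up to logarithmic factors among all randomized algorithms that use pointwise information.

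**Key words** global convergence, successive approximation, nonsmooth equation, topological degree, worst-case complexity.

## 1 Introduction

This paper concerns the equation

$$F(x)=0,\qquad x\in R^n, \tag{1}$$

for a continuous map $F:R^n\to R^n$. Qi and Chen [1] solve (1) by Newton steps on smooth maps $f_k$ that approximate $F$ uniformly. Xu and Sun [2] modified their method so that only an upper bound for $\sup\|F-f_k\|$ is needed. In outline it is as follows.

**The successive approximation method of [1, 2]**

Fix $\alpha\in(0,1)$, a point $x_0$, and a smooth $f_0$ with $\sup\|F-f_0\|<\frac{\alpha}{2}\|F(x_0)\|$. For $k\ge0$:

1. Compute $d_k$ from $f_k'(x_k)d_k=-F(x_k)$.
2. Obtain $x_{k+1}$ by a line search for $\|f_k\|^2$ along $d_k$.
3. Keep $f_k$ if its error at $x_{k+1}$ is below $\alpha\|F(x_{k+1})\|$. Otherwise take a closer approximation.

Theorem 1 of [2] states that $F(x_k)\to0$ under three hypotheses: the set $D_0=\{x:\|F(x)\|\le(1+\alpha)\|F(x_0)\|\}$ is bounded, every $f_k'(x_k)$ is nonsingular, and $f_k'(x^*)$ is nonsingular for large $k$ at an accumulation point $x^*$. The later smoothing Newton methods [3, 4] converge faster locally, but they also assume nonsingularity or derive it from special structure.

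Topological methods avoid this assumption. The closest result is that of Billups and Watson [5], who extend the probability-one homotopies of [6] to locally Lipschitz equations. They use an outward-pointing boundary condition and do not bound the number of steps. Simplicial homotopies [7] treat continuous maps under similar boundary conditions, and generalized bisection [8] works with the degree itself. On a grid with $N^n$ points, the Brouwer problem takes of order $N^{n-1}$ evaluations, deterministically [9] or with randomization [10]. For Hölder exponent $s$ and residual $\varepsilon$, this gives the upper bound $O(\varepsilon^{-(n-1)/s})$.

Our aim is to keep one linear system per step, remove nonsingularity, and control the cost. Theorem 1 proves almost sure convergence whenever $F$ is continuous and has nonzero degree on some unknown open subset of the search region. Theorem 2 adds the assumptions $F\in W^{1,p}$, $1\le p\le n$, and Hölder continuity with exponent $s$. It bounds the expected cost by $O(\varepsilon^{-\gamma})$, times a logarithm if $p=n$, where

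$$\gamma=p+\frac{n-p}{s}.$$

This is better than $(n-1)/s$ exactly when $p(1-s)>1$. For $n=p=3$ and $s=1/3$, the exponent falls from $6$ to $3$. The expectation is only over the random choices of the method, and the residual is that of the given equation (1). Theorem 3 shows that $\gamma$ is optimal when $n\ge2$ and $p(1-s)\ge n-1$. We know of no earlier bounds of this kind for Sobolev maps.

Several ideas are borrowed. Following level curves of $F/\|F\|$ is due to Smale [11], and the smoothing parameter is an unknown in [4]. Counting steps by a condition length and averaging it by integral geometry come from polynomial system solving [12, 13]. Averaged extensions of sphere-valued maps are used to estimate degrees in [14], and averaging over the centre of a radial projection appears in [15]. The lower bound combines hidden tubes [16], unpredictable walks [17] and Aaronson's resampling argument [18].

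Throughout, $\|\cdot\|$ is the Euclidean or induced operator norm and $B(x,r)$ is a closed ball. For a set $A$, we write $|A|$ for its Lebesgue measure and $A^r=A+B(0,r)$. Points of $H=R^n\times(0,\infty)$ are written $z=(x,\mu)$.

## 2 Method and Global Convergence

We approximate the direction of $F$. Let $g(x)=F(x)/\|F(x)\|$ if $F(x)\ne0$, and $g(x)=0$ otherwise. If $F(x)\neq0$, then for every $w$,

$$\|g(w)-g(x)\|\le \frac{2\|F(w)-F(x)\|}{\|F(x)\|}. \tag{2}$$

**Definition 1** A $C^2$ map $u:H\to R^n$ is a *direction approximation* of $F$, with constant $\Lambda\ge1$, if $u(x,\mu)$ always lies in the closed convex hull of $g(B(x,\mu))$ and

$$\|u'(z)\|\le\Lambda/\mu,\qquad \|u''(z)\|\le\Lambda^2/\mu^2. \tag{3}$$

The derivatives are taken in all $n+1$ variables.

Convolution of $g$ with a smooth probability kernel of radius $\mu$ is one example. The following one needs no integration. Let $\psi(t)=1-10|t|^3+15t^4-6|t|^5$ for $|t|\le1$, and $\psi(t)=0$ otherwise. Its integer translates form a $C^2$ partition of unity. Put $\Psi(x)=\prod_i\psi(x_i)$, fix $\xi\in R^n$, and set

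$$u(x,\mu)=\sum_{j\in Z}\psi\Big(\log_2\frac{2\sqrt n}{\mu}-j\Big)\sum_{l\in Z^n}\Psi\big(2^j(x-\xi)-l\big)\,g(\xi+2^{-j}l). \tag{4}$$

At most $2^{n+1}$ weights are nonzero. They have $\mu/(4\sqrt n)<2^{-j}<\mu/\sqrt n$, so their nodes lie in $B(x,\mu)$. Since $\|g\|\le1$, differentiating the weights gives (3) with a constant $\Lambda$ that depends only on $n$. Computing $u(z)$ and $u'(z)$ takes at most $2^{n+1}$ values of $F$.

Let $1\ge\sigma_1(z)\ge\dots\ge\sigma_n(z)$ be the singular values of the $n\times(n+1)$ matrix $(\mu/\Lambda)u'(z)$. Define

$$\sigma=\sigma_n,\qquad P=\sigma_1\cdots\sigma_{n-1},\qquad \rho=\sigma\mu/\Lambda,\qquad H_+=\{z\in H:\sigma(z)>0\},$$

with $P=1$ if $n=1$. For $z\in H_+$, let $\tau(z)$ be the unit vector in $\ker u'(z)$ for which $u'(z)$ with the last row $\tau(z)^T$ appended has positive determinant.

**The randomized successive approximation method (RSAM)**

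Take a compact set $D$ with nonempty interior and a direction approximation $u$. Put $k=0$.

0. Draw $z$ uniformly from $D\times(0,1)$. If $\|u(z)\|\le1/2$ and $\sigma(z)>0$, accept it with probability $P(z)$. Otherwise reject it. Repeat until a point is accepted. Set $z_k=z$ and $a=u(z)$, and choose $\varsigma=\pm1$ by a fair coin.

1. With $z_k=(x_k,\mu_k)$, compute $d_k$ from the linear system
$$u'(z_k)d_k=a-u(z_k),\qquad \tau(z_k)^Td_k=\varsigma\rho(z_k)/20 .$$

2. If $z_k+d_k\in D\times(0,1)$, then with probability $1-\mu_k^{n+1}$ set $z_{k+1}=z_k+d_k$, increase $k$ by one and go to Step 1. In all other cases increase $k$ by one and go to Step 0.

A *trial* consists of one draw in Step 0 and the iterates produced before the next draw. A rejected draw is a trial without iterates. The trials are independent and identically distributed.

**Assumption 1** There is an open set $\Omega$ with $\bar\Omega\subset\operatorname{int}D$ such that $F\ne0$ on $\partial\Omega$ and $\deg(F,\Omega,0)\ne0$.

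To compare this with [2], suppose that $F(x_0)\ne0$, $D_0\subset\operatorname{int}D$, and the single matrix function $f_0'$ is nonsingular throughout $D_0$. Let $\Omega$ be the component of $\{\|F\|<(1+\alpha)\|F(x_0)\|\}$ containing $x_0$. On $\partial\Omega$ we have $\|F-f_0\|<\|F\|$ and $\|f_0\|>(1+\alpha/2)\|F(x_0)\|>\|f_0(x_0)\|$. Hence

$$\deg(F,\Omega,0)=\deg(f_0,\Omega,0)=\deg(f_0,\Omega,f_0(x_0)).$$

This is nonzero because $\det f_0'$ has one sign on $\Omega$. So Assumption 1 holds.

The following quantities are used only in the analysis. Let

$$\omega(t)=\max\{\|F(w)-F(x)\|:x\in D,\ \|w-x\|\le t\},\qquad m=\min_{\partial\Omega}\|F\|.$$

Choose $\mu_*\in(0,1/2]$ with

$$\Omega^{\mu_*}\subset D,\qquad 4\omega(\mu_*)<m. \tag{5}$$

For $0<\delta<1$ put

$$Z_\mu=\{x\in D^1:\|u(x,\mu)\|\le1/2\},\qquad V(\delta)=\int_{\delta/2}^2\frac{|Z_\mu|}{\mu^{n+1}}\,d\mu<\infty .$$

In this section, $c$ and $C$ denote positive constants that depend only on $n$ and $\Lambda$.

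The vector field $\rho\tau$ is locally Lipschitz and nonzero on $H_+$. Let $\Phi_t$ be its flow. Its orbits are the components of the level curves $u^{-1}(a)\cap H_+$.

**Lemma 1** Let $z_0\in H_+$, $a=u(z_0)$ and $\varsigma=\pm1$. Iterate $z_{k+1}=z_k+d_k$, with $d_k$ from Step 1 and without restarts. Then every $z_k$ lies in $H_+$ and

$$\|u(z_k)-a\|\le\sigma(z_k)^2/200. \tag{6}$$

The curve $w(t)=\Phi_{\varsigma t}(z_0)$ exists for all $t\ge0$, and there are $0=t_0<t_1<\cdots$ such that

$$\frac1{40}\le t_{k+1}-t_k\le\frac1{10},\qquad \|w(t)-z_k\|\le\frac{\mu_k}{10}\quad\text{for } t_k\le t\le t_{k+1}. \tag{7}$$

**Proof** Suppose that $z_k\in H_+$ satisfies (6), as $z_0$ does. Write $\sigma,\rho,\tau$ for the values at $z_k$, and note that $\rho\le\mu_k$. For $\|v\|\le1/10$ define

$$U(v)=\sigma^{-2}\big(u(z_k+\rho v)-a\big),\qquad A=U'(0).$$

The least singular value of $A$ is $1$, and $\|U(0)\|\le1/200$. By (3), $\|U''\|\le(10/9)^2<5/4$. Therefore

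$$\|U'(v)-A\|\le\tfrac18,\qquad \|U(v)-U(0)-Av\|\le\tfrac58\|v\|^2. \tag{8}$$

At $z'=(x',\mu')=z_k+\rho v$, the ratio $\mu'/\mu_k$ lies in $[0.9,1.1]$, and the least singular value of $U'(v)$ lies in $[7/8,9/8]$. It follows that

$$\sigma(z')\ge0.7\sigma,\qquad 0.7\rho\le\rho(z')\le1.4\rho. \tag{9}$$

By (8), no nonzero vector orthogonal to $\tau$ lies in $\ker U'(v)$. Continuity then gives $\tau^T\tau(z')>0$.

Let $A^+$ be the pseudoinverse of $A$. The step is $d_k=\rho v$ with $v=\varsigma\tau/20-A^+U(0)$. By (8),

$$\|U(v)\|\le\tfrac58\big(20^{-2}+200^{-2}\big)<0.49/200 .$$

Together with (9), this proves $z_{k+1}\in H_+$ and (6) for $k+1$.

Next consider the cylinder of vectors $v=r\tau+\eta$ with $|r|\le0.07$, $\eta\perp\tau$ and $\|\eta\|\le0.05$. On it $\|v\|^2\le0.0074$. For fixed $r$, the map

$$\eta\mapsto\eta-A^+U(v)=-A^+\big(U(v)-Av\big)$$

has Lipschitz constant $1/8$, and its values have norm at most $0.005+\frac58(0.0074)<0.01$. Hence the zeros of $U$ in the cylinder form a graph $\eta=\eta(r)$ with $\|\eta(r)\|\le0.01$. By (8), $\eta(r)$ has Lipschitz constant $1/7$.

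Put $w_k=z_k+\rho\eta(0)$, so that $u(w_k)=a$ and $w_0=z_0$. The same construction at $z_{k+1}$, with (9), gives $\|w_{k+1}-z_{k+1}\|\le0.014\rho$. Thus $(w_{k+1}-z_k)/\rho$ lies in the cylinder, and therefore on the graph, with $0.036\le\varsigma r\le0.064$.

The arc from $w_k$ to $w_{k+1}$ stays in $B(z_k,\rho/10)$ and has length between $0.036\rho$ and $0.07\rho$. Since $\tau^T\tau(z')>0$, the flow $\Phi_{\varsigma t}$ runs along it from $w_k$ to $w_{k+1}$. By (9), this takes a time between $0.036/1.4>1/40$ and $0.07/0.7=1/10$. This proves (7). As $t_k\to\infty$, the curve exists for all $t\ge0$. ∎

By Lemma 1, the RSAM is well defined and $\Phi$ is a complete flow. Put $h(z)=\mu^{n+1}$ and $\beta=40\cdot2^{n+1}$. Then (7) gives

$$\beta^{-1}\mu_k^{n+1}\le\int_{t_k}^{t_{k+1}}h(w(t))\,dt\le\beta\mu_k^{n+1}. \tag{10}$$

Define a measure on $H_+$ by $d\nu=(\Lambda/\mu)^{n+1}P(z)\,dz$. Its density equals $\sqrt{\det(u'u'^T)}/\rho$. For Borel functions $\phi\ge0$, the coarea formula therefore reads

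$$\int\phi\,d\nu=\int_{R^n}\Big(\int_{u^{-1}(a)\cap H_+}\phi\,\frac{d\ell}{\rho}\Big)da, \tag{11}$$

where $d\ell$ is arc length. Since $d\ell/\rho$ is time along the orbits, $\Phi_t$ preserves $\nu$.

Let $W=\{z\in H_+\cap(D\times(0,1)):\|u(z)\|\le1/2\}$. For either sign $\varsigma$, the probability that a trial starts in $dz$ with that sign is

$$\frac{1_W\,P\,dz}{2|D|}=\frac{1_W\,h\,d\nu}{2|D|\Lambda^{n+1}}. \tag{12}$$

The same function $h$ thus governs where trials start and where they are abandoned. This limits the repeated tracing of any part of a curve, even a closed one.

**Lemma 2** The expected number of iterates with $\mu_k\ge\delta$ in one trial is at most $CV(\delta)/|D|$.

**Proof** Let $S=\{(x,\mu)\in H_+:\delta/2\le\mu\le2,\ x\in Z_\mu\}$. Since $P\le1$, we have $\nu(S)\le\Lambda^{n+1}V(\delta)$.

Fix a start $z_0\in W$ and a sign $\varsigma$, and use the notation of Lemma 1. The trial can reach $z_k$ only if $z_0,\dots,z_k\in D\times(0,1)$. In that case, by (10), it does so with probability at most

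$$\exp\Big(-\sum_{i<k}\mu_i^{n+1}\Big)\le3\exp\Big(-\sum_{i\le k}\mu_i^{n+1}\Big)\le3\exp\Big(-\frac1\beta\int_0^th(w(t'))\,dt'\Big)$$

for every $t\in[t_k,t_{k+1}]$. If also $\mu_k\ge\delta$, then $w(t)\in S$ on this interval by (7). So the expected count for this start is at most

$$120\int_0^\infty1_S(w(t))\exp\Big(-\frac1\beta\int_0^th(w(t'))\,dt'\Big)dt .$$

Integrate against $h(z_0)\,d\nu(z_0)$ over all of $H_+$, and substitute $z=\Phi_{\varsigma t}(z_0)$ for each $t$. By Tonelli's theorem and the invariance of $\nu$, the result is

$$120\int_S\int_0^\infty h(\Phi_{-\varsigma t}z)\exp\Big(-\frac1\beta\int_0^th(\Phi_{-\varsigma t'}z)\,dt'\Big)dt\,d\nu(z)\le120\beta\,\nu(S).$$

The last inequality holds because the inner integrand is $-\beta$ times the derivative of the exponential. The lemma now follows from (12). ∎

**Lemma 3** Under Assumption 1, the probability $q$ that a trial never ends satisfies $q\ge c\mu_*^{n+1}/|D|$.

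**Proof** Let $\|a\|\le1/2$. For $x\in\partial\Omega$ and $\mu\le\mu_*$, (2) and (5) give $\|u(x,\mu)-g(x)\|<1/2$. Hence $g(x)^T(u(x,\mu)-a)>0$. In particular $u\ne a$ on $\partial\Omega\times(0,\mu_*]$, and a linear homotopy gives

$$\deg(u(\cdot,\mu_*),\Omega,a)=\deg(F,\Omega,0)\ne0. \tag{13}$$

Put $M_a=u^{-1}(a)\cap(\Omega\times(0,\mu_*])$. Since $u$ is $C^2$, Sard's theorem shows that almost every $a$ is a regular value of both $u$ and $u(\cdot,\mu_*)$. Since $h\,d\nu\le\Lambda^{n+1}dz$, (11) shows that $\int_{M_a}h\,d\ell/\rho<\infty$ for almost every $a$. Fix $a$ with these properties.

Then $M_a$ is a one-dimensional manifold whose boundary consists of its finitely many points with $\mu=\mu_*$. The last coordinate of $\tau$ has the sign of $\det\partial_xu$. So the two ends of a compact arc component of $M_a$ contribute opposite signs to (13). Consequently some component $\Gamma$ is a half-line that starts at a point $z^a$ with $\mu=\mu_*$.

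The set $\Gamma\cap\{\mu\ge t\}$ is compact for each $t>0$, so $\inf_\Gamma\mu=0$. As the flow is complete, $\Gamma=\{\Phi_{\varsigma t}z^a:t\ge0\}$ for one sign $\varsigma$. Set

$$R(t)=\int_t^\infty h(\Phi_{\varsigma t'}z^a)\,dt'<\infty .$$

Along the flow $|\dot\mu|\le\rho\le\mu$. Hence $R(0)\ge\int_0^{\mu_*}\mu^n d\mu=\mu_*^{n+1}/(n+1)$.

Consider a trial that starts at $\Phi_{\varsigma t}z^a\in W$ with this sign. By (7), the points of Lemma 1 satisfy $\mu_k\le\mu_*/0.9\le5/9$ and $x_k\in\Omega^{\mu_*}\subset D$. So only the random decision in Step 2 can end the trial. Since $\mu_k^{n+1}\le1/2$, (10) shows that it continues forever with probability

$$\prod_k(1-\mu_k^{n+1})\ge\exp\Big(-2\sum_k\mu_k^{n+1}\Big)\ge e^{-2\beta R(t)}.$$

Moreover,

$$\int_0^\infty h(\Phi_{\varsigma t}z^a)\,e^{-2\beta R(t)}dt=\frac{1-e^{-2\beta R(0)}}{2\beta}\ge c\mu_*^{n+1}.$$

This holds for almost every $a\in B(0,1/2)$. Summing (12) over the two signs and applying (11) proves the lemma. ∎

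**Theorem 1** Let $F$ be continuous and let Assumption 1 hold. Then the RSAM is well defined, and its iterates satisfy

$$x_k\in D,\qquad \|F(x_k)\|\le5\omega(\mu_k). \tag{14}$$

The total number $N_0$ of trials and the total number $N(\delta)$ of iterates with $\mu_k\ge\delta$ satisfy

$$\mathbb E N_0\le C\mu_*^{-n-1}|D|,\qquad \mathbb E N(\delta)\le C\mu_*^{-n-1}V(\delta)\quad(0<\delta<1). \tag{15}$$

With probability one, the method restarts only finitely often,

$$\lim_{k\to\infty}F(x_k)=0,$$

and every accumulation point of $\{x_k\}$ solves (1).

**Proof** The method is well defined by Lemma 1, and $x_k\in D$ by construction. By (6), $\|u(z_k)\|\le0.505$. If $F(x_k)\neq0$, then (2) gives

$$0.495\le\|u(z_k)-g(x_k)\|\le2\omega(\mu_k)/\|F(x_k)\|.$$

This proves (14).

The $i$th trial takes place exactly when the first $i-1$ trials end. This event has probability $(1-q)^{i-1}$ and is independent of the random choices of the $i$th trial. Hence $\mathbb EN_0=1/q$, and $\mathbb EN(\delta)$ is $1/q$ times the expected count for one trial. Lemmas 2 and 3 give (15).

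Almost surely, $N_0$ and all of $N(1/2),N(1/3),\dots$ are finite. Then the last trial is infinite and $\mu_k\to0$. The remaining assertions follow from (14) and continuity. ∎

## 3 Complexity and Optimality

The sets $Z_\mu$ can be large for a given $F$. A small random shift makes them small on average. For a tolerance $\varepsilon>0$, the *shifted RSAM* draws $y$ uniformly from $B(0,\varepsilon/2)$ and, independently, $\xi$ uniformly from $[0,1)^n$. It applies the RSAM with (4) to $F-y$ and stops as soon as $\|F(x_k)\|\le\varepsilon$.

**Theorem 2** Let $F$ be continuous and let Assumption 1 hold. Suppose that $F\in W^{1,p}_{\rm loc}$ with $1\le p\le n$ and $\|F'\|_{L^p(D^3)}\le L$. Choose $\mu_*$ as in (5), with $8\omega(\mu_*)<m$. Let $0<\varepsilon\le m$, and let $\delta\in(0,1)$ satisfy $10\omega(\delta)\le\varepsilon$. Then the expected number of evaluations of $F$ and of linear systems in the shifted RSAM is at most

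$$C\mu_*^{-n-1}\Big(|D|+\Big(\frac L\varepsilon\Big)^p\int_{\delta/2}^2\mu^{p-n-1}d\mu\Big), \tag{16}$$

where $C$ depends only on $n$. In particular, suppose that $\omega(t)\le Lt^s$ for $t\le1$, where $0<s\le1$. Then, as $\varepsilon\to0$, the expected cost is

$$O(\varepsilon^{-\gamma})\ \text{ if }p<n,\qquad O(\varepsilon^{-n}\log(1/\varepsilon))\ \text{ if }p=n, \tag{17}$$

with constants that depend only on $n,p,s,L,|D|$ and $\mu_*$.

**Proof** For every $y\in B(0,\varepsilon/2)$, the map $F-y$ has the same modulus $\omega$ and the same degree on $\Omega$ as $F$. Its norm on $\partial\Omega$ is at least $m/2>4\omega(\mu_*)$. So Theorem 1 applies for every $(y,\xi)$ with the same $\mu_*$.

By (14), an iterate with $\mu_k<\delta$ has $\|F(x_k)\|\le5\omega(\delta)+\varepsilon/2\le\varepsilon$. Thus at most $N(\delta)+1$ iterates are used. Each draw or iterate costs at most $2^{n+1}+1$ evaluations. By (15), it remains to prove

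$$\mathbb E|Z_\mu|\le(8L\mu/\varepsilon)^p\qquad(0<\mu\le2), \tag{18}$$

where $g$, $u$ and $Z_\mu$ now refer to $F-y$.

Fix $x$ and $\mu$, and write (4) as $\sum_i\lambda_ig(x+\zeta_i)$. Here $\lambda_i>0$, $\sum_i\lambda_i=1$ and $\|\zeta_i\|<\mu$. These weights and offsets do not depend on $y$. Put

$$\Delta(x)=\sum_i\lambda_i\|F(x+\zeta_i)-F(x)\|.$$

If $x\in Z_\mu$ and $F(x)\ne y$, then (2) gives $1/2\le\|u(x,\mu)-g(x)\|\le2\Delta(x)/\|F(x)-y\|$. So $x\in Z_\mu$ always implies $y\in B(F(x),4\Delta(x))$. Using $p\le n$ and Jensen's inequality, we obtain

$$\Pr(x\in Z_\mu\mid\xi)\le\min\Big\{1,\Big(\frac{8\Delta(x)}\varepsilon\Big)^n\Big\}\le\Big(\frac8\varepsilon\Big)^p\sum_i\lambda_i\|F(x+\zeta_i)-F(x)\|^p .$$

For $\mu\le2$, only indices $j\ge0$ occur in (4). The weights and offsets therefore depend only on $x-\xi$ modulo $Z^n$, whose distribution is the same for all $x$. Hence the mean of the last sum over $\xi$ is

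$$\int\|F(x+\zeta)-F(x)\|^p\,d\pi_\mu(\zeta)$$

for a probability measure $\pi_\mu$ on $B(0,\mu)$ that does not depend on $x$. Integrate over $x\in D^1$ and use the standard translation estimate

$$\int_{D^1}\|F(x+\zeta)-F(x)\|^pdx\le\|\zeta\|^p\int_{D^3}\|F'\|^pdx\qquad(\|\zeta\|\le2).$$

This proves (18), and hence (16). The choice $\delta=\min\{1/2,(\varepsilon/(10L))^{1/s}\}$ gives (17). ∎

The method uses none of $p,s,L,\delta,\Omega,\mu_*$. For $p=n$, the scale $\delta$ enters (16) only through its logarithm.

For the lower bound, let $\mathcal F(p,s,L)$ be the class of maps $F\in W^{1,p}_{\rm loc}$ such that

- $\|F'\|_{L^p(B(0,5))}\le L$;
- $\|F(x)-F(w)\|\le L\|x-w\|^s$ whenever $\|x-w\|\le1$;
- $x^TF(x)\ge1/4$ whenever $\|x\|=1$.

With $D=B(0,2)$ and $\Omega$ the open unit ball, (17) holds uniformly on this class. A *local algorithm* learns about $F$ only through adaptively chosen queries. A query at $x$ may reveal the whole germ of $F$ at $x$, including its value and any generalized Jacobian.

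**Theorem 3** Let $n\ge2$, $1\le p\le n$, $0<s\le1$ and $\gamma_0=\min\{\gamma,1/s\}$. There are positive $L_0,\varepsilon_0,c$, depending only on $n,p,s$, with the following property. Let $L\ge L_0$ and $0<\varepsilon\le\varepsilon_0$. Suppose that, for every $F\in\mathcal F(p,s,L)$, a randomized local algorithm returns $x$ with $\|F(x)\|\le\varepsilon$ with probability at least $2/3$. Then for some $F$ in this class its expected number of queries is at least

$$c\,\varepsilon^{-\gamma_0}\big(\log(1/\varepsilon)\big)^{-n-1}.$$

If $p(1-s)\ge n-1$, then $\gamma_0=\gamma$, so (17) is optimal up to logarithmic factors.

**Proof** Constants in this proof depend only on $n,p,s$, and $\varepsilon$ is small. Put

$$K=\lceil\gamma_0\log_2(1/\varepsilon)\rceil,\qquad T=\lfloor\varepsilon^{-\gamma_0}K^{-n}/6\rfloor,\qquad \delta=K\varepsilon^{1/s}.$$

Then $2\le T<2^K$. Since $n\ge2$ and $\gamma_0\le1/s$,

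$$3KT\delta\le1/2. \tag{19}$$

*The maps.* Write points of $R^n$ as $(t,v)\in R\times R^{n-1}$, and let $e$ be the first unit vector of $R^{n-1}$. Define

$$r(t)=\max\{1,-t\},\qquad \kappa(t,v)=\min\{1,(T-t)_+\}\,\big(1-\|v\|/r(t)\big)_+,$$

$$G(t,v)=\big(1-2\kappa,\ \kappa v/r(t)\big).$$

The map $G$ is bounded and Lipschitz. It equals $(1,0)$ outside the set $\{t\le T,\ \|v\|\le r(t)\}$, which is a funnel followed by a tube. Inside this set, $\|G'\|\le C/r(t)$ almost everywhere.

To each dyadic interval $I=[i2^l,(i+1)2^l]\subset[0,T]$, with integers $i,l\ge0$, attach an independent variable $X_I$ uniform on $[0,1]$. Let

$$b(t)=\sum_IX_I\,|I\cap(-\infty,t]|.$$

There are at most $K$ values of $l$. So $b$ is $K$-Lipschitz, and it vanishes for $t\le0$. With $x=\delta(t,v)$, put

$$F_b(x)=\varphi(x)x+7\varepsilon\,G(t,v-b(t)e),\qquad \varphi(x)=\Big(1-\frac1{2\|x\|}\Big)_+,\quad\varphi(0)=0. \tag{20}$$

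*Membership in the class.* The first term of (20) is $1$-Lipschitz and equals $x/2$ on the unit sphere. So the boundary condition holds for small $\varepsilon$. The values of the second term at $x$ and $w$ differ by at most

$$C\varepsilon\min\{1,K\|x-w\|/\delta\}\le C\varepsilon(K/\delta)^s\|x-w\|^s=C\|x-w\|^s .$$

The $p$th power of the $L^p(B(0,5))$ norm of its derivative is at most

$$C\varepsilon^p\delta^{n-p}\Big(TK^p+\int_{-5/\delta}^0r(t)^{n-1-p}dt\Big)\le C\varepsilon^\gamma K^nT+C\varepsilon^p\big(1+\log(5/\delta)\big)\le C.$$

Thus every $F_b$ belongs to $\mathcal F(p,s,L_0)$ for a suitable $L_0$.

*Location of approximate zeros.* We claim that

$$\|F_b(x)\|\le\varepsilon\quad\Longrightarrow\quad T-1\le t\le T\ \text{ and }\ \|v-b(t)e\|\le1. \tag{21}$$

Write $\bar v=v-b(t)e$, $r=r(t)$ and $\kappa=\kappa(t,\bar v)$. If $t\ge0$ and $\kappa=0$, the first coordinate of $F_b(x)$ is at least $7\varepsilon$. If $t\ge0$ and $\kappa>0$, then $t<T$ and $\|\bar v\|<1$. In that case $\|x\|\le\delta(T+KT+1)\le1/2$ by (19), so $\varphi(x)=0$.

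It remains to exclude two cases: $t<0$, and $0\le t\le T-1$ with $\varphi(x)=0$. In both, $\kappa=(1-\|\bar v\|/r)_+$. With $\eta=\varphi(x)\delta/(7\varepsilon)$, both cases also give $\eta r\ge\eta|t|$ and

$$F_b(x)/(7\varepsilon)=\big(1-2\kappa-\eta|t|,\ (\kappa+\eta r)\bar v/r\big).$$

Suppose the first coordinate has absolute value at most $1/7$. Then $\kappa\le4/7$, so $\|\bar v\|/r\ge3/7$. Also $2\kappa+\eta|t|\ge6/7$, so $\kappa+\eta r\ge3/7$. The second part therefore has norm at least $9/49>1/7$. This proves (21).

*Counting queries.* Draw $j$ uniformly from $\{0,\dots,T-1\}$, independently of the $X_I$. Form $\tilde b$ by redrawing every $X_I$ with $I\subset[j,T]$. Then $\tilde b=b$ on $(-\infty,j]$, and $(j,b,\tilde b)$ has the same distribution as $(j,\tilde b,b)$.

Say that $\delta(t,v)$ *hits* $b$ if $j\le t\le T$ and $\|v-b(t)e\|\le1$, and likewise for $\tilde b$. At a point that hits neither, $F_b$ and $F_{\tilde b}$ have the same germ.

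If $j+2\le t\le T$, then $[j,t]$ contains one of our dyadic intervals with length greater than $(t-j)/4$. Its variable has been redrawn. Hence, given $j$ and all the original variables, $\tilde b(t)$ has density at most $4/(t-j)$. Averaging over $j$, we find for every point $x=\delta(t,v)$ that

$$\Pr(x\text{ hits }\tilde b\mid b)\le\frac1T\Big(1+\sum_{i=1}^T\frac8i\Big)\le\frac{CK}T. \tag{22}$$

Consider a deterministic algorithm with at most $Q$ queries, counting its output as the last query. Suppose it succeeds on $F_b$. By (21), this run contains a first query that hits $b$ or $\tilde b$. All earlier answers agree for the two maps, so the same query occurs in the run on $F_{\tilde b}$. Thus either the run on $F_b$ hits $\tilde b$, or the run on $F_{\tilde b}$ hits $b$.

These two events have equal probability. The queries of the first run are determined by $b$, so (22) bounds that probability by $CKQ/T$. The probability of success on $F_b$ is therefore at most $2CKQ/T$. Conditioning on the random choices gives the same bound for randomized algorithms with at most $Q$ queries.

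Finally, suppose the algorithm in the theorem makes at most $Q_0$ expected queries on each member of the class. Stop it after $\lceil3Q_0\rceil$ queries. By Markov's inequality it still succeeds with probability at least $1/3$. Hence $3Q_0+2\ge T/(6CK)$, which gives the stated bound. The last assertion holds because $\gamma\le1/s$ is equivalent to $p(1-s)\ge n-1$. ∎

## 4 Some Discussions

Assumption 1 is necessary for solvability to survive small errors in $F$. Suppose that it fails and that $F\ne0$ on $\partial D$. For small $\varepsilon$, finitely many components of $\{x\in D:\|F(x)\|<\varepsilon\}$ contain zeros, and $F$ has degree zero on each. Hopf's extension theorem says that boundary values of degree zero on a bounded connected open set extend to it without zeros. Rescale these extensions to have norm $\varepsilon$. This changes $F$ by at most $2\varepsilon$ and removes all its zeros in $D$. The hypotheses of [2] concern a particular run and can hold at such an unstable zero. Theorem 1 does not cover that case.

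The method is faster on well-behaved equations. Suppose, in addition to Assumption 1, that $F$ is locally Lipschitz and has finitely many zeros in $D^1$, with $\|F(x)\|\ge c\|x-x^*\|$ near each zero $x^*$. By (2), $|Z_\mu|=O(\mu^n)$. Then (14) and (15) give residual $\varepsilon$ after an expected $O(\log(1/\varepsilon))$ steps, without a shift.

Our constants grow at least exponentially with $n$, and we count operations in exact arithmetic. We make no claim of practical efficiency in high dimension. When $p(1-s)<1$, for example when $s=1$, the grid exponent $(n-1)/s$ is smaller than $\gamma$. For $n\ge3$ and $1<p(1-s)<n-1$, Theorem 2 improves the grid exponent, but we have not proved that $\gamma$ is optimal.
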